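# Divisive Clustering Without a Model of the Data: Exact Cuts Need Constant Separation, Random Spectral Cuts Need log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when divisive clustering recovers a given set of vertices in an arbitrary weighted graph. The set's separation is its internal conductance, or its internal spectral gap, divided by the share of its similarity that leaks out. With exact minimum-conductance cuts, one dendrogram contains every set of conductance separation $R\ge16$ up to relative error $10/R$. With exact second eigenvectors cut at a suitable random threshold, each set of spectral separation $r\ge2$ is found with expected error $O((\log r+\log\log N)/r)$. Here $N$ is the total weight in units of the smallest weight. Separation of order $\log\log N$ is necessary for every fixed symmetric law of thresholds whose mass within distance $s$ of the extremes is $O(s)$. Rounding by optimal two-means can fail at separation of order $N^{1/4}$.

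## PART A: FORMALIZING THE RECOVERY OF STYLES

### A.1 Styles as separated sets of designs

Chan, Mihm, and Sosa (2018) sort designs into styles by repeatedly selecting a heterogeneous cluster and cutting it in two. They justify this procedure on the hierarchical network of Ravasz and Barabási (2003). They then run a version in which a second eigenvector replaces the optimal cut. Two questions remain: what does the procedure find when the data follow no such model, and what is lost by using the eigenvector? We address both under the following assumption.

**Assumption 1:** The designs form a finite set $V$ with symmetric similarities $w(x,y)\ge0$, not all zero. Loops are allowed.

Write $w(A,B)=\sum_{x\in A,y\in B}w(x,y)$. As in the original procedure, degrees and volumes are recomputed inside each cluster $K$:

$$d_K(x)=w(x,K),\quad \mathrm{vol}_K(A)=w(A,K),\quad \mathrm{vol}(K)=w(K,K),\quad \mathrm{cut}(K)=w(K,V\setminus K).$$

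Let $N$ be $\mathrm{vol}(V)$ divided by the smallest positive weight. The conductance of $K$ is

$$\Phi(K)=\min_{\emptyset\ne A\subsetneq K}\frac{w(A,K\setminus A)}{\min(\mathrm{vol}_K(A),\mathrm{vol}_K(K\setminus A))}.\tag{A1}$$

Let $\lambda(K)$ be the second smallest eigenvalue of the normalized Laplacian of the subgraph induced by $K$. We set $\Phi=\lambda=0$ for a disconnected set, and $\Phi=1$, $\lambda=2$ for a single design. In all cases $\lambda(K)\le2\Phi(K)\le2$ (Chung, 1997).

A style should hold together more strongly than it adheres to its surroundings. For a connected set $S$ with $\mathrm{vol}(S)>0$, define its *leakage* $\varphi$ and its two *separations*:

$$\varphi(S)=\frac{\mathrm{cut}(S)}{\mathrm{vol}(S)},\qquad R(S)=\frac{\Phi(S)}{\varphi(S)},\qquad r(S)=\frac{\lambda(S)}{\varphi(S)}\le 2R(S).\tag{A2}$$

We call $S$ a *style* when its separation is large. This condition involves only edges that touch $S$. The other designs need not belong to any style, and styles may be nested to any depth.

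The error of a cluster $K$ as a copy of $S$ is the relative weight of the pairs that it misclassifies:

$$\mathrm{err}(S,K)=\frac{1}{\mathrm{vol}(S)}\sum_{(x,y)\in(S\times S)\triangle(K\times K)}w(x,y)\ \le\ \frac{2\,\mathrm{vol}_S(S\setminus K)+2\,\mathrm{vol}_K(K\setminus S)}{\mathrm{vol}(S)}.\tag{A3}$$

### A.2 Cluster Structure

Earlier guarantees for divisive methods place structure on the whole graph. Balakrishnan et al. (2011) and Li et al. (2022) use hierarchical block models. Tanaka (2011) studies the exact procedure when consecutive multi-way expansion constants differ by a factor $3^{k+1}$. Kannan, Vempala, and Vetta (2004) assume a partition into clusters of conductance $\alpha$ that cuts a fraction $\varepsilon$ of the weight. For $n$ vertices, their spectral recursion attains conductance of order $\alpha^2/\log^2(n/\varepsilon)$ and cuts a fraction of order $\sqrt\varepsilon\log(n/\varepsilon)$. Oveis Gharan and Trevisan (2014), Peng, Sun, and Zanetti (2017), and Sun, Zhang, and Zhou (2026) treat global $k$-way structure by other algorithms.

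Two lines of work consider a single set in an arbitrary graph. Zhu, Lattanzi, and Mirrokni (2013) recover it by personalized PageRank from a seed inside it. In terms of the spectral gap, they require $r(S)$ of order $\log\mathrm{vol}(S)$. Makarychev, Makarychev, and Vijayaraghavan (2012) show that a planted spectral expander with constant separation lets a semidefinite program find a cut of comparable quality.

Our results concern the divisive procedure itself. To our knowledge, they give its first set-by-set recovery guarantee in arbitrary graphs. For the spectral version, the separation required is doubly logarithmic, and the bound has no square root and no dependence on the number of styles.

### A.3 Conductance-based and Spectral Clustering Methods

Both methods start from the single cluster $V$ and continue until only single designs remain. The clusters produced along the way form the *dendrogram*. A disconnected cluster is split along any cut of weight zero, and ties are broken arbitrarily.

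The **exact algorithm** is that of Chan, Mihm, and Sosa (2018).

1) *Select* the cluster $K$ with at least two designs that has the lowest $\Phi(K)$.

2) *Partition* it along a cut attaining (A1).

For $0<t<1$, let $\Omega(t)$ be the first categorization in which every cluster has $\Phi>t$. Unless $\Omega(t)=\{V\}$, conductance jumps at that iteration, so the original Evaluate step admits $\Omega(t)$. We also consider a stricter Evaluate step, with a parameter $\rho\ge2$.

3) *Evaluate* each connected cluster $K$ as follows. Find a set $K^\circ$ that minimizes $\mathrm{cut}(A)+\frac12\Phi(K)\mathrm{vol}_K(K\setminus A)$ over $A\subseteq K$, which takes one minimum-cut computation. Admit $K^\circ$ if it is connected, has positive volume, and satisfies $R(K^\circ)\ge\rho$.

**Theorem 1:** In any graph, let $S$ be a connected set of positive volume with $R=R(S)\ge16$.

(i) If $t>0$ and $2\varphi(S)\le t\le\Phi(S)/2$, then $\Omega(t)$ contains a cluster $K$ with
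$$\mathrm{err}(S,K)\le 6/R+2\varphi(S)/t.$$
In particular, the dendrogram contains a cluster with error at most $10/R$.

(ii) If $R\ge56\rho$, then step 3 admits a set with error at most $38/R$.

Thus one run returns a close copy of every set of separation at least $56\rho$, and it admits no set of separation below $\rho$. Theorem 1 complements the original result, because the subclusters of the Ravasz–Barabási network are too weakly separated to meet our hypothesis.

No dendrogram can improve on the order $1/R$. To see this, take a path $x,z,y$ with unit edges and loops of weight $M\geq 2$ at $x$ and $y$. Both $\{x,z\}$ and $\{y,z\}$ have $R=M+2$, and every dendrogram has error at least $2/R$ on one of them.

Computing (A1) is NP-hard. The **spectral algorithm** replaces it by an eigenvector.

1) *Select* the cluster $K$ with at least two designs that has the lowest $\lambda(K)$.

2) *Partition* it as follows. Take a second eigenvector $f$, scaled so that $\max|f|=1$. It satisfies
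$$\sum_{y\in K}w(x,y)(f(x)-f(y))=\lambda(K)\,d_K(x)f(x),\qquad \sum_{x\in K}d_K(x)f(x)=0.\tag{A4}$$
Draw a threshold $\tau$ from a law $\nu$ on $[-1,1]$, and split $K$ into $\{f>\tau\}$ and $\{f\le\tau\}$. Draw again if one side is empty.

Let $\Omega^{\mathrm{sp}}(t)$ be the first categorization in which every cluster has $\lambda>t$. Let $\nu^*$ be the law with density $|\tau|$, which is familiar from the standard proof of Cheeger's inequality. The main result follows.

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. In any graph, run the spectral algorithm with $\nu=\nu^*$. Let $S$ be a connected set of positive volume, let $0<\eta<1$, and put $\ell=1+\ln((1+\ln N)/\eta)$. If $0<t\le c\lambda(S)/\ell$, then

$$\mathbb E\Big[\min\Big(1,\ \min_{K\in\Omega^{\mathrm{sp}}(t)}\mathrm{err}(S,K)\Big)\Big]\le C\Big(\frac{\varphi(S)}{t}+\eta\Big).\tag{A5}$$

Taking $\eta=1/r(S)$ and the largest allowed $t$ gives expected error (capped at 1) of order $(\log r+\log\log N)/r$ for $r=r(S)\ge2$. The algorithm does not use $t$ or $\eta$, so this bound holds for each style at every level of the same random dendrogram.

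The bound also adds up over styles. Suppose $V$ is divided into any number of sets $S_i$ with $\lambda(S_i)\ge\lambda_0$, and put $\bar\varphi=\sum\mathrm{cut}(S_i)/\sum\mathrm{vol}(S_i)$. Then the single categorization $\Omega^{\mathrm{sp}}(c\lambda_0/\ell)$ has expected volume-weighted error $O(\ell\bar\varphi/\lambda_0+\eta)$.

The term $\log\log N$ cannot be removed by changing the law.

**Theorem 3:** Let $\nu$ be a symmetric law on $[-1,1]$ such that $\nu(|\tau|>1-s)\le C_0s$ for some $C_0$ and all $s>0$. Let $0<\eta<1$. There is a constant $c'>0$ and there are graphs with arbitrarily large $N$, each containing a set $S$ with $r(S)\ge c'\ln\ln N$, such that the following holds. With probability at least $1-\eta$, every cluster $K$ produced by the spectral algorithm with law $\nu$ has $\mathrm{err}(S,K)\ge1-\eta$.

Theorem 3 covers $\nu^*$, the uniform law, and the cut at zero. On the same graphs, the exact algorithm recovers $S$ with error tending to zero. The theorem does not cover thresholds that adapt to the data, such as the best sweep cut.

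The implementation of Chan, Mihm, and Sosa (2018) uses one adaptive rule, that of Ng, Jordan, and Weiss (2002). It normalizes the rows of the first two eigenvectors of the normalized Laplacian and applies two-means. This rule can need far more separation than a random threshold.

**Proposition 1:** There are graphs with arbitrarily large $N$ and a set $S$ with $r(S)\ge c''N^{1/4}$, for an absolute $c''>0$, on which this rule with optimal two-means produces only clusters with $\mathrm{err}(S,K)\ge1$.

Intuitively, a cut can damage a style only by acting through the style's outgoing edges, and cuts use those edges up. The exact algorithm never does more damage than the edges it removes can pay for. A random threshold overpays by a logarithmic factor when it falls near the bulk of the style. It has about $\log N$ chances to do so, and the nearest one produces the factor $\log\log N$.

### A.4 Sketch Proof to Theorems 1 and 2

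Fix $S$, and write $b=\mathrm{cut}(S)$ and $\mu(A)=\mathrm{vol}_S(A)$. We follow one branch of the dendrogram. At each split of the current cluster $K$, we keep a side holding at least half of the $\mu$-mass of $S\cap K$. The designs of $S$ on the other side are *lost*. We bound the two terms of (A3) separately.

**Foreign designs:** A cohesive cluster that holds most of $S$ holds little else.

**Lemma 1:** If $\mu(S\setminus K)\le\mu(S)/4$ and $\Phi(K)>2\varphi(S)$, then $\mathrm{vol}_K(K\setminus S)\le b/\Phi(K)$.

**Losses under exact cuts:** Optimality of each cut limits the total loss, however many cuts are made. The proof is an exchange argument of the kind used in flow-based cut improvement (Lang and Rao, 2004).

**Lemma 2:** Suppose $R(S)\ge16$ and $t\le\Phi(S)/2$. If the followed cluster $K$ was reached by exact cuts of clusters with $\Phi\le t$, then $\mu(S\setminus K)\le3b/\Phi(S)$ and $\mathrm{cut}(S\cap K)\le3b$.

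**Losses under spectral cuts:** Here the surviving part of $S$ may lose its spectral gap, so we cannot bound each loss separately. We instead record each loss by a cutoff function, and use the spectral gap of $S$ once, at the end. For a function $g$ on $A\subseteq V$, let

$$\mathcal E_A(g)=\tfrac12\sum_{x,y\in A}w(x,y)(g(x)-g(y))^2.$$

Consider one draw of $\tau$ in a connected cluster $K$. Let $S'=S\cap K$, and let $m$ be a value of $f$ that is a $\mu$-median on $S'$. We keep the side $K'$ containing the level $m$, so that $K'=K$ if the draw gives an empty side. The lost set is $T=S'\setminus K'$.

An edge between $S'$ and $K\setminus S$ is *retired* if one of its ends leaves $K'$. Let $b'$ be the retired weight. On $S'$, define the cutoff

$$g_\tau(x)=\min\Big(1,\ \max\Big(0,\ \frac{2(f(x)-m)}{\tau-m}-1\Big)\Big).\tag{A6}$$

It equals 1 on $T$, and its support lies strictly on one side of the median. Given $0<\delta<1$, call the draw *close* if $|\tau-m|<\delta|m|$.

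**Lemma 3:** Suppose $\lambda(K)\le t\le1$ and $\tau$ has law $\nu^*$. Put $\Lambda=144(1+\ln(1/\delta))$. Then:

(i) $\mathbb E[\mathcal E_{S'}(g_\tau)\,\mathbf 1_{\text{not close}}]\le \Lambda\,(t\,\mathbb E\mu(T)+\mathbb Eb')$.

(ii) $\mathbb E\,\mu(g_\tau>0)\le24\,\mathbb E\mu(T)$.

(iii) $\Pr(\text{close})\le16\delta\ \mathbb E[1-\mathrm{vol}(K')/\mathrm{vol}(K)]$.

**Accumulating losses:** Cutoffs from different steps combine at no additional cost.

**Lemma 4:** Let $S=S_1\supseteq\dots\supseteq S_{j+1}$. For each $i\le j$, let $g_i:S_i\to[0,1]$ equal 1 on $S_i\setminus S_{i+1}$. If the union of the supports of the $g_i$ has mass at most $\frac34\mu(S)$, then

$$\lambda(S)\,\mu(S\setminus S_{j+1})\le4\sum_{i\le j}\mathcal E_{S_i}(g_i).$$

Each outgoing edge is retired at most once, so Lemma 3(i) can be summed along the whole branch. Lemma 3(iii) shows that a close draw is unlikely ever to occur when $\delta$ is small compared with $1/\log N$.

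## PART B: RECOVERY BY THE TWO ALGORITHMS

### B.1 Proof to Lemmas 1 and 2

**Proof to Lemma 1:** We may assume that $K\setminus S$ is nonempty. The cut between $K\cap S$ and $K\setminus S$ has weight at most $b$. By (A1), one of these two sets has $\mathrm{vol}_K$ at most $b/\Phi(K)$. It cannot be $K\cap S$, because

$$\mathrm{vol}_K(K\cap S)\ge\mu(S)-2\mu(S\setminus K)\ge\mu(S)/2>b/\Phi(K).\qquad■$$

**Proof to Lemma 2:** Consider a step that splits a cluster $K$ into $A$ and $B$, where we keep $A$ and lose $T=S\cap B$. If $K$ is connected, moving $T$ to $A$ gives

$$w(A\cup T,B\setminus T)\ge\Phi(K)\min(\mathrm{vol}_K(A\cup T),\mathrm{vol}_K(B\setminus T))\ge w(A,B)-t\,\mathrm{vol}_K(T).$$

This remains true when $B\setminus T$ is empty. The left side equals $w(A,B)-w(T,A)+w(T,B\setminus T)$. Since $B\setminus T$ is disjoint from $S$ and $\mathrm{vol}_K(T)\le\mu(T)+w(T,V\setminus S)$, we obtain

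$$w(T,S\cap A)\le(1+t)\,w(T,V\setminus S)+t\,\mu(T).$$

The same inequality is trivial for a cut of weight zero.

Now let $T^*$ be the union of all sets lost so far. Each edge from $T^*$ to $S\setminus T^*$ is counted on the left side at some step. Summing over the steps, and using $t\le\frac12$, gives

$$w(T^*,S\setminus T^*)\le\tfrac32\,w(T^*,V\setminus S)+\tfrac12\Phi(S)\,\mu(T^*).\tag{B1}$$

Put $x=\mu(T^*)/\mu(S)$ and $R=R(S)$. Combining (B1) with (A1) for $S$ yields

$$\min(x,1-x)\le\frac3{2R}+\frac x2.$$

Hence either $x\le3/R$, or $x>\frac12$ and $x\ge\frac23-\frac1R$.

Initially $x=0$. Each step loses at most half of the remaining mass. Therefore, if $x\le3/R$ before a step, then $x\le\frac12+\frac3{2R}<\frac23-\frac1R$ after it. By induction, $x\le3/R$ throughout, which is the first claim. Adding $w(S\setminus T^*,V\setminus S)$ to both sides of (B1) gives the second. ■

### B.2 Proof to Theorem 1

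For (i), follow the branch until $\Phi(K)>t$. This cluster belongs to $\Omega(t)$. Lemma 2 gives $\mu(S\setminus K)\le3\mu(S)/R<\mu(S)/4$, so Lemma 1 applies. Inequality (A3) then gives the stated bound.

For (ii), take $t=\Phi(S)/2$ and the same $K$. The minimization in step 3 is a trimming operation, as in Saranurak and Wang (2019) and Sun, Zhang, and Zhou (2026).

**Claim 1:** $\Phi(K^\circ)\ge\Phi(K)/4$.

**Proof:** Put $\theta=\Phi(K)/2$. Let $T$ be a nonempty proper subset of $K^\circ$ with $\mathrm{vol}_K(T)\le\mathrm{vol}(K)/2$. Comparing $K^\circ$ with $K^\circ\setminus T$ in the minimization gives

$$w(T,V\setminus K^\circ)\le w(T,K^\circ\setminus T)+\theta\,\mathrm{vol}_K(T).$$

Consequently,

$$2\theta\,\mathrm{vol}_K(T)\le w(T,K\setminus T)\le2w(T,K^\circ\setminus T)+\theta\,\mathrm{vol}_K(T).$$

Every cut of $K^\circ$ has such a side $T$, and $\mathrm{vol}_K\ge\mathrm{vol}_{K^\circ}$. The claim follows. ■

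By Lemmas 1 and 2, the candidate $A=S\cap K$ has objective value at most $3b+b/2$. Hence

$$\mathrm{cut}(K^\circ)\le\tfrac72b,\qquad \mathrm{vol}_K(K\setminus K^\circ)\le7b/\Phi(K)\le14\mu(S)/R.$$

Replacing $K$ by $K^\circ$ therefore adds at most $28/R$ to the error, for a total of $38/R$. Since $R\ge112$, we have $\mathrm{vol}(K^\circ)\ge\mu(S)/2$. Claim 1 now gives $R(K^\circ)\ge R/56\ge\rho$. ■

### B.3 Proof to Lemma 3

Write $f_x$ for $f(x)$. Let $p(u,v)$ be the probability that $\tau$ falls between $u$ and $v$. Direct integration gives

$$p(u,v)=\tfrac12\big|\,u|u|-v|v|\,\big|\ \ge\ \tfrac14(|u|+|v|)\,|u-v|.\tag{B2}$$

A design $x\in K$ leaves $K'$ with probability $p(f_x,m)$. Put

$$\alpha=\mathbb E\mu(T)=\sum_{x\in S'}d_S(x)\,p(f_x,m),\qquad \beta=\mathbb Eb'.$$

Let $\sum_\partial$ denote a sum over $x\in S'$ and $y\in K\setminus S$, weighted by $w(x,y)$. An edge is retired whenever $\tau$ separates any two of the values $f_x,f_y,m$. Thus each of $\sum_\partial p(f_x,m)$, $\sum_\partial p(f_y,m)$ and $\sum_\partial p(f_x,f_y)$ is at most $\beta$.

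**Claim 2:** $\mathcal E_{S'}(f)\le4t\alpha+5\beta$.

**Proof:** Multiply (A4) by $f_x-m$ and sum over $S'$. This gives

$$\mathcal E_{S'}(f)=\lambda(K)\sum_{x\in S'}d_K(x)f_x(f_x-m)+\sum\nolimits_\partial(f_y-f_x)(f_x-m).$$

We have $d_K(x)\le d_S(x)+w(x,K\setminus S)$, and (B2) gives $|f_x||f_x-m|\le4p(f_x,m)$. The first term is therefore at most $4t(\alpha+\beta)$. In the second term,

$$(f_y-f_x)(f_x-m)\le\tfrac14(f_y-m)^2\le p(f_y,m),$$

so that term is at most $\beta$. ■

Define the flow through level $v$ inside $S'$ by

$$F(v)=\sum_{x,y\in S':\ f_x>v\ge f_y}w(x,y)(f_x-f_y).$$

Then $F\ge0$ and $\int F(v)\,dv=\mathcal E_{S'}(f)$. The law $\nu^*$ is symmetric, so we may assume $m\ge0$.

**Claim 3:** If $m>0$ and $v\ge m/2$, then $mF(v)\le4\mathcal E_{S'}(f)+16\beta$.

**Proof:** Summing (A4) over $\{x\in S':f_x>v\}$ gives

$$F(v)=\lambda(K)\sum_{x\in S':f_x>v}d_K(x)f_x+\sum\nolimits_\partial(f_y-f_x)\mathbf 1_{f_x>v}.$$

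Take $v'\in[m/4,m/2]$ and subtract the same identity at $v'$. The eigenvalue terms contribute a nonpositive amount, because $v'>0$. By (B2),

$$F(v)-F(v')\le\sum\nolimits_\partial|f_y-f_x|\,\mathbf 1_{f_x>m/4}\le\frac{16\beta}{m}.$$

Averaging over $v'\in[m/4,m/2]$ proves the claim. ■

**Part (i):** Let $I_\tau$ be the interval between $(m+\tau)/2$ and $\tau$. The difference of $g_\tau$ across an edge equals $2/|\tau-m|$ times the length of the part of $I_\tau$ lying between the two values of $f$. That length is at most the difference of the two values. Hence

$$\mathcal E_{S'}(g_\tau)\le\frac4{(\tau-m)^2}\int_{I_\tau}F(v)\,dv.$$

Fix $v$ and put $\Delta=|v-m|$. The level $v$ lies in $I_\tau$ only if $\tau$ is on the same side of $m$ and $\Delta\le|\tau-m|\le2\Delta$. After taking expectations, the coefficient of $F(v)$ is therefore at most

$$\int_\Delta^{2\Delta}\frac{4(m+z)}{z^2}\,dz\le\frac{2m}\Delta+3.$$

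If $\Delta<\delta m/2$, all contributing draws are close, and we omit them. If $\Delta\ge m/2$, the coefficient is at most 7. In the remaining range, $\delta m/2\le\Delta<m/2$, Claim 3 applies. Altogether,

$$\mathbb E[\mathcal E_{S'}(g_\tau)\mathbf 1_{\text{not close}}]\le7\mathcal E_{S'}(f)+4\ln(1/\delta)\big(4\mathcal E_{S'}(f)+16\beta\big).$$

Claim 2 bounds this by $\Lambda(t\alpha+\beta)$.

**Part (ii):** Put $\Delta=|f_x-m|$. We have $g_\tau(x)>0$ only if $\tau$ lies on the same side of $m$ as $f_x$ and within $2\Delta$ of $m$. This event has probability at most

$$2\Delta(m+2\Delta)\le6\Delta(|f_x|+m)\le24\,p(f_x,m).$$

Summing against $d_S$ gives (ii).

**Part (iii):** A close draw has probability at most $2\delta m\cdot(1+\delta)m\le4\delta m^2$. On the other hand, (B2) and the second equation of (A4) give

$$\mathbb E\,\mathrm{vol}_K(K\setminus K')=\sum_{x\in K}d_K(x)p(f_x,m)\ge\frac m4\Big|\sum_{x\in K}d_K(x)(f_x-m)\Big|=\frac{m^2}4\mathrm{vol}(K).$$

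Since $\mathrm{vol}(K')\le\mathrm{vol}(K)-\mathrm{vol}_K(K\setminus K')$, part (iii) follows. ■

### B.4 Proof to Lemma 4

Define $g(x)=\max\{g_i(x):i\le j,\ x\in S_i\}$ on $S$. Consider an edge $xy$ inside $S$.

If both ends lie in $S_{j+1}$, then $|g(x)-g(y)|\le\max_i|g_i(x)-g_i(y)|$. Otherwise, let $i$ be the first step at which an end, say $x$, is lost. Then $g(x)=g_i(x)=1$ and $g_i(y)\le g(y)\le1$, so $|g(x)-g(y)|\le|g_i(x)-g_i(y)|$.

In both cases the edge is accounted for in some $\mathcal E_{S_i}(g_i)$. Hence $\mathcal E_S(g)\le\sum_i\mathcal E_{S_i}(g_i)$.

The function $g$ equals 1 on $S\setminus S_{j+1}$ and vanishes on at least a quarter of the mass of $S$. The variational definition of $\lambda(S)$ therefore gives

$$\mathcal E_S(g)\ge\frac{\lambda(S)}{2\mu(S)}\sum_{x,y\in S}d_S(x)d_S(y)(g(x)-g(y))^2\ge\frac{\lambda(S)}4\,\mu(S\setminus S_{j+1}).\qquad■$$

### B.5 Proof to Theorem 2

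Take $\delta=\eta/(1+\ln N)$ and $c=1/1152$. Then $\Lambda=144\ell$ and $t\le\lambda(S)/(8\Lambda)<1$. Write $\varphi=\varphi(S)$. We may assume $t>4\varphi$, since otherwise (A5) is trivial.

Follow the branch while $\lambda(K)\le t$, counting each draw as a step. Each draw splits $K$ with probability at least $\frac12$, so the process ends almost surely. When $K$ is disconnected, use the indicator of the lost set as the cutoff, and regard the step as not close. This cutoff has zero energy on $S\cap K$, so the conclusions of Lemma 3 hold for such steps too.

Let $U$ be the union of the supports of the cutoffs from steps that are not close. We *abort* immediately after a close step, or after a step that makes $\mu(U)>\mu(S)/4$. A single support has mass at most $\mu(S)/2$. Thus $\mu(U)\le\frac34\mu(S)$ even when we abort, and Lemma 4 applies to the steps that are not close.

Let $X$ be the expected total mass lost by the time the process stops. Let $\pi$ be the probability that it includes a close step. We now sum the conditional bounds of Lemma 3 over the steps.

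First, the quantities $1-\mathrm{vol}(K')/\mathrm{vol}(K)$ sum to at most $1+\ln N$ along any branch. Indeed, $1-a\le-\ln a$, and every positive volume is at least $\mathrm{vol}(V)/N$. Lemma 3(iii) therefore gives $\pi\le16\eta$.

Second, the total retired weight is at most $b$, and a close step loses mass at most $\mu(S)/2$. Lemmas 3(i) and 4 give

$$X\le\frac{4\Lambda}{\lambda(S)}(tX+b)+\frac\pi2\mu(S)\le\frac X2+\frac b{2t}+8\eta\,\mu(S).$$

Hence

$$X/\mu(S)\le\varphi/t+16\eta.\tag{B3}$$

Third, Lemma 3(ii) gives $\mathbb E\mu(U)\le24X$. By Markov's inequality, we abort with probability at most $16\eta+96X/\mu(S)$.

Suppose we do not abort. The final cluster $K$ then belongs to $\Omega^{\mathrm{sp}}(t)$. All lost designs lie in $U$, so $\mu(S\setminus K)\le\mu(S)/4$. Also $\Phi(K)\ge\lambda(K)/2>t/2>2\varphi$. Lemma 1 and (A3) yield

$$\mathrm{err}(S,K)\le2\mu(S\setminus K)/\mu(S)+4\varphi/t.$$

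The left side of (A5) is thus at most $16\eta+98X/\mu(S)+4\varphi/t$. By (B3), the theorem holds with $C=1600$. ■

## PART C: LIMITS OF THE SPECTRAL PARTITION STEP

### C.1 Construction of the similarity graph

We build a graph in which successive eigenvectors pull on the designs of $S$ one at a time. Each pull is confined to a small neighborhood, and the thresholds remove $S$ in small pieces.

Choose $0<s\le\frac14$ with $\nu([-1+2s,1-2s])\ge\frac12$. Choose constants $P$ (an integer) and $B$, in this order, so that

$$(1+s/8)^{-P}\le\eta^2/4,\qquad 4P\,2^Pe^{-B/8}\le\eta^2/8.\tag{C1}$$

Let $k$ be large and even, and put

$$\kappa=B/\ln k,\qquad L=\lceil(8/s)\ln k\rceil,\qquad J=PkL.$$

The graph has three kinds of vertices.

1) *The style.* The set $S$ is a 3-regular graph on $k$ vertices, with unit weights and with $\lambda(S)$ at least an absolute constant. Such expanders exist for all large even $k$ (see Hoory, Linial, and Wigderson, 2006).

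2) *Anchors.* A main anchor $a_0$ is joined to every $x\in S$ with weight $\kappa$. For each phase $q\in\{1,\dots,P\}$ and each $x\in S$, an anchor $a_{q,x}$ is joined to $x$ with weight $\kappa_q=2^{P-q}\kappa$.

3) *Pivots.* Each $z\in\{-1,1\}^J$ has a loop of weight $Q^{J+4}$. Pivots that differ only in coordinate $j$ are joined with weight $Q^{j+2}$. Here $Q=2^{C_1J}$, for a large constant $C_1$.

Divide $1,\dots,J$ into blocks of $L$ consecutive indices, one block for each anchor $a_{q,x}$, in increasing order of phase. Let $a(j)$ be the anchor whose block contains $j$.

Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[-1+s,1-2s]$. Put $\theta_j^a=\theta_j+s$ if $a=a(j)$, and $\theta_j^a=\theta_j$ otherwise. Join each anchor $a$ to each pivot $z$ with weight

$$Q^2\prod_{j=1}^J\frac{1+\theta_j^az_j}2.\tag{C2}$$

We have $\varphi(S)=2^P\kappa/3$ and $\ln N=O(J^2)$. Hence $r(S)\ge c'\ln\ln N$ for some $c'=c'(\nu,\eta)>0$.

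### C.2 Proof to Theorem 3

Follow the cluster containing $a_0$. We will show that, with high probability, before its $j$-th split it consists of three parts: the pivots with given values of $z_1,\dots,z_{j-1}$, some anchors, and a subset $S_j\subseteq S$. Any cluster of this form is connected.

For $y\in S_j$, let $\kappa(y)\ge\kappa$ be the total weight from $y$ to anchors in the cluster. Write $a(j)=a_{q,x}$. If both $a_{q,x}$ and $x$ are in the cluster, let $u$ solve

$$\sum_{y'\in S_j}w(y,y')(u(y)-u(y'))+\kappa(y)u(y)=\kappa_q\mathbf 1_{y=x}\qquad(y\in S_j).\tag{C3}$$

Otherwise put $u=0$. The maximum principle gives $0\le u\le1$. Define a reference function $f^*$ that equals $z_j$ on pivots, $\theta_j^a$ on anchors, and $\theta_j+su$ on $S_j$.

**Claim 4:** If $C_1$ is large enough, every scaled second eigenvector $f$ of such a cluster satisfies $\max|f-f^*|\le2^{-J}$, up to a change of sign.

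**Proof:** Let $O^*$ hide factors $2^{O(J)}$ that do not depend on $Q$, and let $\xi$ denote a quantity of size $O^*(Q^{-1/2})$.

Each pivot has degree $Q^{J+4}(1+O^*(Q^{-2}))$. The other vertices have total degree $O^*(Q^2)$. The test function equal to $z_j$ on pivots and zero elsewhere shows that $\lambda(K)=O^*(Q^{j-J-2})$. It follows that $\mathcal E_K(f)\le\lambda(K)\mathrm{vol}(K)=O^*(Q^{j+2})$.

Pivot edges in directions beyond $j$ have weight at least $Q^{j+3}$, so $f$ changes by $\xi$ across each of them. Together with $\sum d_Kf=0$, this gives $f(z)=\gamma z_j+\xi$ on the pivots, for some $\gamma$.

The weights (C2) from an anchor $a$ to the remaining pivots total at least $Q^2(s/2)^J$. Under these weights, $z_j$ has mean $\theta_j^a$. Equation (A4) at $a$ thus gives $f(a)=\gamma\theta_j^a+\xi$.

On $S_j$, the difference $f-\gamma f^*$ satisfies (C3) with a right side of size $\xi$. By the maximum principle, this difference has size $\xi/\kappa$, which is again $O^*(Q^{-1/2})$. Finally, $\max|f|=\max|f^*|=1$ forces $|\gamma|=1+\xi$. A large $C_1$ makes all these errors at most $2^{-J}$. ■

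Consider the reference process that applies the thresholds $\tau_1,\dots,\tau_J$ to $f^*$ in place of $f$. The sign of $f$ is immaterial, because $\nu$ is symmetric. In this process, $\theta_j$ is independent of the past and of $\tau_j$, and its density is at most 1.

The probability that $\tau_j$ falls within $2^{-J}$ of a value of $f^*$ is therefore $O(k2^{-J})$. By Claim 4, the actual and reference processes agree for all $J$ steps with probability $1-o(1)$. It suffices to analyze the reference process, whose clusters have the stated form.

A design $y\in S_j$ leaves at step $j$ when $\theta_j<\tau_j<\theta_j+su(y)$. The anchor $a(j)$, if present, leaves when $\theta_j<\tau_j<\theta_j+s$. No other anchor leaves. By the choice of $s$,

$$sv/4\le\Pr(\theta_j<\tau_j<\theta_j+sv)\le sv\qquad(0\le v\le1).\tag{C4}$$

Each anchor $a_{q,x}$ is thus present for at most $4/s$ steps of its block in expectation. It outlasts its block with probability at most $(1-s/4)^L\le k^{-2}$.

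**Claim 5:** With probability at least $1-\eta/4-o(1)$, at most $\eta k$ designs of $S$ remain after step $J$.

**Proof:** Let $n_q$ be the number remaining after phase $q$, with $n_0=k$. Except with probability $P/k$, all anchors of earlier phases have left when phase $q$ begins. In that case $\kappa(y)\le2\kappa_q$ throughout the phase.

Suppose $x$ is still present at the first step of the block of $a_{q,x}$. Summing (C3) gives $\sum_y\kappa(y)u(y)=\kappa_q$, so $\sum_yu(y)\ge\frac12$. By (C4), at least $s/8$ designs leave at this step in expectation. Every design that survives the phase contributes such a step. Hence

$$\mathbb E(n_{q-1}-n_q)\ge\frac s8(\mathbb En_q-P).$$

Iterating gives $\mathbb En_P\le(1+s/8)^{-P}k+P$. The claim follows from (C1) and Markov's inequality. ■

**Claim 6:** With probability at least $1-\eta/4$, no single step removes more than $\eta k$ designs of $S$.

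**Proof:** Consider the random walk on $S_j$ that starts at $x$. At a vertex $y$, it takes each incident unit edge with weight 1 and stops with weight $\kappa(y)$. The matrix in (C3) is symmetric, so the walk stops at $y$ with probability $\kappa(y)u(y)/\kappa_q$. At each move it stops with probability at least $\kappa/4$.

Call $y$ *far* if its distance from $x$ in $S$ exceeds $D=\lfloor\frac12\log_2k\rfloor$. Then

$$\sum_{y\text{ far}}u(y)\le2^Pe^{-\kappa D/4}\le2^Pe^{-B/8}.$$

The expected number of steps at which $a(j)$ is present is at most $4Pk/s$. By (C4) and (C1), the expected number of far designs removed over all steps is at most $\eta^2k/8$. With probability at least $1-\eta/4$, this number is at most $\eta k/2$. At each step, only $O(\sqrt k)$ designs are not far. ■

For large $k$, the two processes agree and both claims hold with probability at least $1-\eta$. By averaging, this remains true for some fixed choice of $\theta_1,\dots,\theta_J$.

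On this event, consider any cluster of the dendrogram. If it is one of the followed clusters, it contains a pivot, whose loop alone makes the error exceed 1. Otherwise it is contained in a side that was split off, or in the last followed cluster. It then contains at most $\eta k$ designs of $S$, and so it misses at least a fraction $1-\eta$ of $\mathrm{vol}(S)$. ■

### C.3 Proof to Proposition 1

Let $0<\kappa\le1$ and $q=\lceil8/\kappa\rceil$. Take two sets $H_+$ and $H_-$ of $q$ designs each, with unit weights on all pairs within each set, including loops. Let $S=\{x,y\}$ with $w(x,y)=1$. Join $x$ to each design of $H_+$, and $y$ to each design of $H_-$, with weight $\kappa/q$. Then $r(S)=2/\kappa$ and $N=\Theta(\kappa^{-4})$.

The test function equal to $\pm1$ on $H_\pm$ and zero on $S$ gives $\lambda(V)\le\kappa/q^2$. Functions supported on one $H_\pm$ and summing to zero have eigenvalue 1. Among functions constant on each $H_\pm$, the nonconstant eigenvector that is even under exchanging the two sides has eigenvalue at least $\kappa/2$.

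The second eigenvector is therefore odd. We may take its values to be $\pm1$ on $H_\pm$, $a$ at $x$, and $-a$ at $y$. Equation (A4) at $x$ gives

$$a=\frac{\kappa}{2+\kappa-\lambda(V)(1+\kappa)}\in[\kappa/3,1).$$

Let $\sigma\in(\frac12,1]$ be the degree-weighted root mean square of this eigenvector. Row normalization places the designs on the unit circle. The sets $H_\pm$ go to the angles $\pm\omega$, where $\omega=\arctan(1/\sigma)$. The designs $x$ and $y$ go to $\pm\omega'$, where $\omega'=\arctan(a/\sigma)$.

Let $D_1$ and $D_2$ be the squared distances from the point of $H_+$ to those of $x$ and $y$. Then $D_1\le2$ and $D_2-D_1=4\sin\omega\sin\omega'>\kappa/2$.

An optimal two-means solution keeps coincident points together. The possible groupings have the following costs.

- Pairing $x$ with $H_+$ and $y$ with $H_-$ costs $2qD_1/(q+1)<4$. The opposite pairing costs more.
- Putting $H_+$ and $H_-$ together costs at least $q^2/(q+1)>4$.
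- Giving both $x$ and $y$ to one of $H_\pm$ costs at least $q(D_1+D_2)/(q+2)$. This exceeds the first cost, because $D_2/D_1>1+\kappa/4>1+2/(q+1)$.

The first split thus separates $x$ from $y$. No later cluster contains the only edge of $S$, and $V$ itself has error greater than 1. ■
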